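# A short proof of the predictive stability of general Bayesian inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

A decision maker who cannot choose between two nearby likelihood models would like both to give similar predictions. Jewson, Smith and Holmes stated guarantees of this kind for general Bayesian updating under a convex metric and under the β-divergence (βD). We prove their finite sample βD guarantee, in its final (2024) form, from one algebraic identity, one scalar inequality and Jensen's inequality. The proof needs no triangle inequality for the βD, does not require a bounded data generating density, and gives optimal constants. The original (2019) βD statements are false as written. We give a Bernoulli counterexample and sharp corrections. The two theorems for metrics are proved with their original bounds in a few lines.

## 1 Introduction

A decision maker (DM) holding a prior $\pi(\theta)$ and a model $f_\theta$ conventionally responds to data $\boldsymbol x=(x_1,\dots,x_n)$ by forming

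$$\pi(\theta|\boldsymbol x)\propto\pi(\theta)\prod_{i=1}^n f_\theta(x_i).\tag{1}$$

Elicitation rarely singles out one model. A second model $h_\eta$, within $\epsilon$ of the first in total variation distance (TVD), may express the DM's judgements equally well. It then matters whether the two posterior predictive densities, $m_f$ and $m_h$, stay close.

Jewson, Smith and Holmes (2019), henceforth JSH19, study this question when (1) is replaced by an update that minimises a divergence $D$ from the data generating process (DGP) $g$. Their central result bounds $D(m_f\|m_h)$, both for convex metrics (their Theorem 2) and for the βD (their Theorem 4). Their Theorems 1 and 3 are limiting counterparts.

For the βD, take $1<\beta\le2$, let the densities be bounded by $M$, and put $K=M^{\beta-1}/(\beta-1)$. Write $\mathbb E$ for posterior expectation. Under a concentration condition, Theorem 4 of JSH19 asserts that

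$$D(m_f\|m_h)\le K\epsilon+\mathbb E\,R(g\|f_\theta\|h_\eta),\qquad R(g\|p\|r):=\int(g-p)\frac{r^{\beta-1}-p^{\beta-1}}{\beta-1}\,d\mu.\tag{2}$$

In the final version of the paper (Jewson, Smith, & Holmes, 2024, Theorem 2), henceforth JSH24, this became

$$D(m_f\|m_h)\le\frac{3\beta-2}{\beta}K\epsilon+\frac1{c_1}+2K\,\mathbb E\,\mathrm{TVD}(g,f_\theta),\tag{3}$$

where $c_1$ is a rate of posterior concentration.

We give a short proof of (3), with the factor $(3\beta-2)/\beta$ lowered to its optimal value of 1. We do not prove (2) as written, because it is false. The same short proof shows that (2) becomes true, with the same $K\epsilon$, once a single density in the remainder is changed. Our theorems are numbered to match those of JSH19.

| Earlier statement | Outcome here |
|---|---|
| JSH19, Theorems 1 and 2 | Proved with the same bounds (Theorems 1 and 2) |
| JSH19, Theorem 3 | False (Proposition 1), with a sharp replacement (Theorem 3) |
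| JSH19, Theorem 4, Eq. (2) | False (Proposition 1), but proved with a corrected remainder (Theorem 4) |
| JSH24, Theorem 2, Eq. (3) | Proved with a smaller constant (Theorem 4 and Corollary 1) |

Section 2 compares our argument with earlier ones and Section 3 recalls the updating rule. The results are stated in Section 4, and Section 5 gives examples marking their limits. The proofs are in the Appendix. The main one occupies Sections 7.2 and 7.4 and is independent of the others.

## 2 Related work

Sensitivity to the prior was quantified in TVD by Gustafson and Wasserman (1995) and Smith and Rigat (2012). JSH19 moved the question to the likelihood, and the framework used here is theirs.

Their βD argument has three stages. Convexity reduces the problem to $D(f_\theta\|h_\eta)$. A three-point identity rewrites this in terms of divergences from $g$. Finally, a triangle-type inequality (their Lemma 2) is used to exchange $f_\theta$ for its neighbour in the other model:

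$$|D(g\|p)-D(g\|q)|\le K\,\mathrm{TVD}(p,q).\tag{4}$$

The last stage carries most of the analysis, and it is incorrect. The passage from their Eq. (111) to Eq. (112) bounds $gf^{\beta-2}$ by $M^{\beta-1}$, although the exponent of $f$ is negative for $\beta<2$. The passage from Eq. (113) to Eq. (114) discards a positive term. For $\beta<2$ no larger constant rescues (4), since the true modulus of continuity has order $\epsilon^{\beta-1}$.

We keep the convexity step and dispense with the last stage. Using four points instead of three, we measure the distance between neighbouring densities from one of them rather than from $g$. No continuity estimate for $D(g\|\cdot)$ is then needed.

The individual ingredients have precedents. The four-point identity is standard for Bregman divergences (see Bauschke, Borwein, & Combettes, 2003), being the difference of two three-point identities (Chen & Teboulle, 1993). The elementary power inequality in the proof of Lemma 1 is Eq. (108) of JSH19. The bounded range of the βD loss was exploited by Jewson, Ghalebikesabi and Holmes (2023). Choi, Spencer and Dey (2026, Corollary 3.3) use it to control score differences under contamination, much as we control our remainder. Beretta, Cesari and Colomboni (2026) study Pinsker inequalities for the βD, which run in the opposite direction to our Eq. (8).

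The Hölder estimate behind Theorem 3 is a standard device (e.g. Vera-Sigüenza & Esposito, 2026, Lemma 4). For metrics we only condense the argument of JSH19, which is in the tradition of Donoho and Liu (1988).

Statements from JSH24 are taken from the main text of its April 2024 arXiv version. We have not checked its supplement, so comparisons of individual proof steps refer to JSH19.

## 3 General Bayesian updating and the βD

The update of Bissiri, Holmes and Walker (2016), applied to divergence minimisation by Jewson, Smith and Holmes (2018), is

$$\pi_f(\theta|\boldsymbol x)\propto\pi_f(\theta)\exp\Big(-\sum_{i=1}^n\ell(x_i,f_\theta)\Big),$$

where the loss $\ell$ is matched to $D$. All densities are with respect to a σ-finite measure $\mu$. Write $\alpha=\beta-1\in(0,1]$, so that $K=M^\alpha/\alpha$. The βD (Basu, Harris, Hjort, & Jones, 1998; Ghosh & Basu, 2016) has loss $\ell(x,q)=-q(x)^\alpha/\alpha+\int q^\beta d\mu/\beta$ and is given by

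$$D(p\|q)=\int\phi(p,q)\,d\mu,\qquad\phi(u,v)=\frac{u^\beta}{\alpha\beta}+\frac{v^\beta}{\beta}-\frac{uv^\alpha}{\alpha}.\tag{5}$$

Young's inequality gives $\phi\ge0$. We also recall that

$$\mathrm{TVD}(p,q)=\tfrac12\int|p-q|\,d\mu=\int(p-q)_+\,d\mu=\int(q-p)_+\,d\mu.\tag{6}$$

## 4 Theoretical contribution

### 4.1 Notions of stability

Consider models $\{f_\theta:\theta\in\Theta_f\}$ and $\{h_\eta:\eta\in\Theta_h\}$, jointly measurable in parameter and observation.

**Definition 1** (Neighbouring models)**.** For a metric $d$, write $f,h\in\mathcal N^d_\epsilon$ if there are measurable maps $I_f:\Theta_f\to\Theta_h$ and $I_h:\Theta_h\to\Theta_f$ such that, for all $\theta$ and $\eta$,

$$d(f_\theta,h_{I_f(\theta)})\le\epsilon,\qquad d(h_\eta,f_{I_h(\eta)})\le\epsilon.$$

This formulation follows JSH24 and includes that of JSH19. For a common parameter space, both maps are the identity. Otherwise they keep the shared coordinates and set the rest to the fixed values in Condition 3 of JSH19.

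### 4.2 Conditions, notation and assumptions

Under $\mathbb E$ and $\mathbb P$, the parameters $\theta$ and $\eta$ are independent draws from the two posteriors, with the data held fixed. Thus $m_f=\mathbb Ef_\theta$ and $m_h=\mathbb Eh_\eta$. The theorems do not use the form of these posteriors.

**Condition 1** (Convex metric)**.** $D$ is a metric, and $D(g,\mathbb Ep)\le\mathbb ED(g,p)$ for random densities $p$.

This is the form in which JSH19 use convexity. The TVD is an example.

**Condition 2** (Concentration in mean)**.**

$$\mathbb ED(g\|h_\eta)\le\mathbb ED(g\|h_{I_f(\theta)}),\qquad\mathbb ED(g\|f_\theta)\le\mathbb ED(g\|f_{I_h(\eta)}).$$

This is Condition 2 of JSH19, or their Condition 3 when the parameter spaces differ. It asks that each model fit at least as well under its own posterior as under the one borrowed from its neighbour. For the βD we name the corresponding differences

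$$Z_h=D(g\|h_\eta)-D(g\|h_{I_f(\theta)}),\qquad Z_f=D(g\|f_\theta)-D(g\|f_{I_h(\eta)}).$$

JSH24 instead assume exponential concentration (their Condition A.1), which we take in the following form.

**Condition 3** (Exponential concentration)**.** There are $c_1,c_2>0$ such that $\mathbb P(Z_h>t)\le e^{-c_1t}$ and $\mathbb P(Z_f>t)\le e^{-c_2t}$ for all $t>0$.

### 4.3 Metrics

**Theorem 1** (Limiting stability for metrics)**.** If $D$ is a metric and $f,h\in\mathcal N_\epsilon^D$, then for every $g$

$$\Big|\inf_\theta D(g,f_\theta)-\inf_\eta D(g,h_\eta)\Big|\le\epsilon.$$

**Theorem 2** (Posterior predictive stability for metrics)**.** If $f,h\in\mathcal N_\epsilon^D$ and Conditions 1 and 2 hold, then

$$D(m_f,m_h)\le\epsilon+2\min\{\mathbb ED(g,f_\theta),\ \mathbb ED(g,h_\eta)\}.$$

The two models therefore approximate the DGP about equally well, and their predictives are close whenever one of them approximates it well.

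### 4.4 The βD

In this subsection $D$ is the βD. The main theorem rests on the following two facts.

**Lemma 1** (Four-point identity and a TVD bound)**.** Let $1<\beta\le2$, let $p,q,r$ be densities bounded by $M$, and let $g$ be a density with $\int g^\beta d\mu<\infty$. Then

$$D(p\|r)=D(p\|q)+D(g\|r)-D(g\|q)+\frac1\alpha\int(g-p)(r^\alpha-q^\alpha)\,d\mu,\tag{7}$$

$$D(p\|q)\le K\,\mathrm{TVD}(p,q).\tag{8}$$

Eq. (8) is the case $g=p$ of the false inequality (4). The purpose of (7) is to make this the only case required.

#### 4.4.1 The limiting approximation of the DGP

**Theorem 3** (Limiting stability for the βD)**.** Suppose that

- $1<\beta\le2$ and $f,h\in\mathcal N_\epsilon^{\mathrm{TVD}}$;
- $g$ and all $f_\theta$ and $h_\eta$ are bounded by $M$.

Then

$$\Big|\inf_\theta D(g\|f_\theta)-\inf_\eta D(g\|h_\eta)\Big|\le\omega(\epsilon):=K(\epsilon^\alpha+\alpha\epsilon).$$

The qualitative conclusion of JSH19 survives, since the gap vanishes with $\epsilon$ uniformly over such DGPs. The rate is slower than they claim when $\beta<2$, and Section 5.1 shows that it is sharp.

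#### 4.4.2 The finite sample posterior predictives

Our main result is linear in $\epsilon$ nonetheless.

**Theorem 4** (Posterior predictive stability for the βD)**.** Suppose that

- $1<\beta\le2$ and $f,h\in\mathcal N_\epsilon^{\mathrm{TVD}}$;
- all $f_\theta$ and $h_\eta$ are bounded by $M$, and $\int g^\beta d\mu<\infty$.

Put $\widetilde R=\frac1\alpha\int(g-f_\theta)\big(h_\eta^\alpha-h_{I_f(\theta)}^\alpha\big)d\mu$. Then

$$D(m_f\|m_h)\le K\epsilon+\mathbb EZ_h+\mathbb E\widetilde R\le K\epsilon+\mathbb EZ_h+2K\,\mathbb E\,\mathrm{TVD}(g,f_\theta).\tag{9}$$

The same holds with the two models interchanged.

Every bounded density $g$ satisfies the integrability assumption. No concentration condition is assumed, as those conditions serve only to bound $\mathbb EZ_h$.

**Corollary 1.** In (9), $\mathbb EZ_h$ may be replaced by $0$ under Condition 2 and by $1/c_1$ under Condition 3. In the interchanged bound, $\mathbb EZ_f$ may likewise be replaced by $0$ or $1/c_2$.

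Since $(3\beta-2)/\beta>1$, the second bound in (9) gives both inequalities of Theorem 2 of JSH24. Under Condition 2, the first bound is exactly (2) with $f_\theta^{\beta-1}$ in the remainder replaced by $h_{I_f(\theta)}^{\beta-1}$. The original remainder can also be kept, at the cost of the slower rate.

**Corollary 2.** Under the assumptions of Theorem 3 and Condition 2, Eq. (2) holds with $\omega(\epsilon)$ in place of $K\epsilon$.

## 5 Examples

### 5.1 Bernoulli models

Let $b_t$ be the Bernoulli$(t)$ mass function, so that $M=1$ and $K=1/\alpha$. Take $g=b_1$ and write

$$L(t):=D(g\|b_t)=\frac1{\alpha\beta}+\frac{t^\beta+(1-t)^\beta}{\beta}-\frac{t^\alpha}{\alpha}.$$

For $0<\epsilon<1$ we have $\mathrm{TVD}(b_0,b_\epsilon)=\epsilon$, whereas

$$G(\epsilon):=L(0)-L(\epsilon)=\frac{\epsilon^\alpha}{\alpha}+\frac{1-\epsilon^\beta-(1-\epsilon)^\beta}{\beta}>\frac{\epsilon^\alpha}{\alpha}\ge K\epsilon.\tag{10}$$

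This refutes (4). The failure extends to the theorems themselves.

**Proposition 1** (Counterexample)**.** Fix $1<\beta\le2$ and $0<\epsilon<1$. For $0<s<\epsilon/4$, take $g=b_1$ and

$$f_\theta=b_{\epsilon-\theta},\qquad h_\theta=b_\theta,\qquad\theta\in[s,2s],$$

with uniform priors. If $s$ is small enough, then for every $n\ge1$ the hypotheses of Theorems 3 and 4 of JSH19 hold and their conclusions fail.

For instance, let $\beta=1.5$, $\epsilon=0.01$ and $s\to0$. The right side of (2) tends to about $0.020-0.208$, which is negative.

Taking $s=0$ gives two one-point models whose gap in Theorem 3 is $G(\epsilon)$. Since $G(\epsilon)/\omega(\epsilon)\to1$ as $\epsilon\to0$, Theorem 3 is asymptotically sharp. For $\beta<2$ and small $\epsilon$, these models also contradict Theorem 1 of JSH24, which for them bounds the gap by a constant multiple of $\epsilon$.

### 5.2 Equality in Theorem 4

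For indicator densities of sets of unit length in $\mathbb R$, Eq. (5) gives $D=K\,\mathrm{TVD}$ with $M=1$. For $\epsilon,\delta\ge0$ with $\epsilon+2\delta\le1$, let $p,q,r,g$ be the indicators of

$$[0,1],\qquad[\epsilon,1+\epsilon],\qquad[\epsilon+2\delta,1+\epsilon+2\delta],\qquad\big([0,1]\setminus[\epsilon,\epsilon+\delta]\big)\cup[1+\epsilon,1+\epsilon+\delta].$$

Take $(f_1,f_2)=(p,r)$ and $(h_1,h_2)=(q,r)$, with identity maps and point-mass priors at $\theta=1$ and $\eta=2$. Then $\mathrm{TVD}(p,q)=\epsilon$ and $\mathrm{TVD}(g,p)=\delta$. Both $q$ and $r$ lie at TVD $\epsilon+\delta$ from $g$, so $Z_h=0$. Finally,

$$D(m_f\|m_h)=K\,\mathrm{TVD}(p,r)=K\epsilon+2K\delta.$$

Equality holds throughout (9), so neither $K$ nor $2K$ can be reduced.

## 6 Further work

Predictive stability under the βD does not depend on Lipschitz continuity of $D(g\|\cdot)$, and holds at a linear rate even when that continuity fails. Like JSH19, we have conditioned on the data. Bounds on $\mathbb EZ_h$ under repeated sampling would turn (9) into a guarantee with an explicit dependence on $n$. It would also be useful to identify the standard pairs of models for which the rate in Theorem 3 improves to a linear one.

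## References

Basu, A., Harris, I. R., Hjort, N. L., & Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika*, *85*(3), 549–559.

Bauschke, H. H., Borwein, J. M., & Combettes, P. L. (2003). Bregman monotone optimization algorithms. *SIAM Journal on Control and Optimization*, *42*(2), 596–636.

Beretta, G., Cesari, T., & Colomboni, R. (2026). Generalized Pinsker inequality for Bregman divergences of negative Tsallis entropies. *arXiv:2602.05744*.

Bissiri, P. G., Holmes, C. C., & Walker, S. G. (2016). A general framework for updating belief distributions. *Journal of the Royal Statistical Society: Series B*, *78*(5), 1103–1130.

Chen, G., & Teboulle, M. (1993). Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, *3*(3), 538–543.

Choi, J., Spencer, N. A., & Dey, D. K. (2026). Robust Bayesian predictive model selection using Bregman divergence. *arXiv:2606.10409*.

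Donoho, D. L., & Liu, R. C. (1988). The "automatic" robustness of minimum distance functionals. *The Annals of Statistics*, *16*(2), 552–586.

Ghosh, A., & Basu, A. (2016). Robust Bayes estimation using the density power divergence. *Annals of the Institute of Statistical Mathematics*, *68*(2), 413–437.

Gustafson, P., & Wasserman, L. (1995). Local sensitivity diagnostics for Bayesian inference. *The Annals of Statistics*, *23*(6), 2153–2167.

Jewson, J., Ghalebikesabi, S., & Holmes, C. (2023). Differentially private statistical inference through β-divergence one posterior sampling. *arXiv:2307.05194*.

Jewson, J., Smith, J. Q., & Holmes, C. (2018). Principles of Bayesian inference using general divergence criteria. *Entropy*, *20*(6), 442.

Jewson, J., Smith, J. Q., & Holmes, C. (2019). *On the stability of general Bayesian inference*. Manuscript, October 2019.

Jewson, J., Smith, J. Q., & Holmes, C. (2024). On the stability of general Bayesian inference. *Bayesian Analysis*, doi:10.1214/24-BA1502. *arXiv:2301.13701*.

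Smith, J. Q., & Rigat, F. (2012). Isoseparation and robustness in finite parameter Bayesian inference. *Annals of the Institute of Statistical Mathematics*, *64*, 495–519.

Vera-Sigüenza, E., & Esposito, A. R. (2026). Finite sample bounds for composite hypothesis testing. *arXiv:2608.28068*.

## 7 Appendix

### 7.1 Proof of Theorems 1 and 2

*Proof.* The triangle inequality gives $D(g,h_{I_f(\theta)})\le D(g,f_\theta)+\epsilon$, and likewise with the models interchanged. Taking infima proves Theorem 1.

For Theorem 2, put $A=\mathbb ED(g,f_\theta)$ and $B=\mathbb ED(g,h_\eta)$. Taking expectations instead, Condition 2 gives $B\le A+\epsilon$ and $A\le B+\epsilon$. By Condition 1,

$$D(m_f,m_h)\le D(g,m_f)+D(g,m_h)\le A+B\le2\min\{A,B\}+\epsilon.\qquad\square$$

### 7.2 Proof of Lemma 1

*Proof.* The assumptions make every integral finite. By (5),

$$D(p\|r)-D(p\|q)=\int\Big(\frac{r^\beta-q^\beta}{\beta}-p\,\frac{r^\alpha-q^\alpha}{\alpha}\Big)d\mu.$$

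Subtracting the same equation with $g$ in place of $p$ gives (7).

For $u,v\in[0,M]$ we have

$$\alpha\beta\,\phi(u,v)=u(u^\alpha-v^\alpha)+\alpha v^\alpha(v-u)\le M^\alpha(u-v)_++\alpha M^\alpha(v-u)_+.$$

The inequality holds term by term. This is immediate for the second term. The first is non-positive if $u\le v$. If $u>v$, then $uv^\alpha\ge u^\alpha v$ because $\alpha\le1$, so it is at most $u^\alpha(u-v)$.

Integrating and using (6) gives $\alpha\beta D(p\|q)\le(1+\alpha)M^\alpha\,\mathrm{TVD}(p,q)$. As $1+\alpha=\beta$, this is (8). $\square$

### 7.3 Proof of Theorem 3

*Proof.* Let $p,q\le M$ be densities with $\mathrm{TVD}(p,q)\le\epsilon$. The mean value theorem gives $p^\beta-q^\beta\le\beta M^\alpha(p-q)_+$, and subadditivity of $t^\alpha$ gives $q^\alpha-p^\alpha\le(q-p)_+^\alpha$. By Jensen's inequality under $g$, and then $g\le M$,

$$\begin{aligned}D(g\|p)-D(g\|q)&=\int\frac{p^\beta-q^\beta}{\beta}\,d\mu+\frac1\alpha\int g\,(q^\alpha-p^\alpha)\,d\mu\\&\le M^\alpha\epsilon+\frac1\alpha\Big(\int g\,(q-p)_+\,d\mu\Big)^\alpha\le\omega(\epsilon).\end{aligned}\tag{11}$$

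Apply this with $p=h_{I_f(\theta)}$ and $q=f_\theta$, take infima, and interchange the models. $\square$

### 7.4 Proof of Theorem 4 and Corollary 1

*Proof.* Since $t^\beta$ is convex and $t^\alpha$ is concave, $\phi$ is convex in each argument separately. Apply Jensen's inequality at each observation point, first in $\theta$ and then in $\eta$. Integrating over $\mu$, Tonelli's theorem gives

$$D(m_f\|m_h)\le\mathbb ED(f_\theta\|h_\eta).\tag{12}$$

Eq. (7) with $(p,q,r)=(f_\theta,h_{I_f(\theta)},h_\eta)$ reads

$$D(f_\theta\|h_\eta)=D(f_\theta\|h_{I_f(\theta)})+Z_h+\widetilde R.$$

The first term on the right is at most $K\epsilon$ by (8). Both $h_\eta^\alpha$ and $h_{I_f(\theta)}^\alpha$ take values in $[0,M^\alpha]$, so

$$|\widetilde R|\le K\int|g-f_\theta|\,d\mu=2K\,\mathrm{TVD}(g,f_\theta).$$

All the terms are bounded, and taking expectations proves (9).

Condition 2 says that $\mathbb EZ_h\le0$, while Condition 3 gives $\mathbb EZ_h\le\int_0^\infty\mathbb P(Z_h>t)\,dt\le1/c_1$. The hypotheses are symmetric in the two models, so the interchanged statements follow. $\square$

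### 7.5 Proof of Corollary 2

*Proof.* Setting $q=p$ in (7) gives

$$D(p\|r)=D(g\|r)-D(g\|p)+R(g\|p\|r).\tag{13}$$

By (11), $D(g\|h_\eta)-D(g\|f_\theta)\le Z_h+\omega(\epsilon)$. Substitute this into (13) with $p=f_\theta$ and $r=h_\eta$, take expectations, and use (12) and Condition 2. $\square$

### 7.6 Proof of Proposition 1

*Proof.* We first check the hypotheses. All mass functions are bounded by 1, and $\mathrm{TVD}(f_\theta,h_\theta)=\epsilon-2\theta<\epsilon$. On $(0,1)$,

$$L'(t)=-(1-t)t^{\alpha-1}-(1-t)^\alpha<0,$$

so each model has a unique βD-minimising parameter.

Every observation equals 1, and $\ell(1,b_t)$ differs from $L(t)$ by a constant. The posterior density of $\theta$ is thus proportional to $e^{-nL(\epsilon-\theta)}$, which is decreasing. That of $\eta$ is proportional to $e^{-nL(\eta)}$, which is increasing. Hence $\eta$ is stochastically larger than $\theta$, and

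$$\mathbb EL(\eta)\le\mathbb EL(\theta),\qquad\mathbb EL(\epsilon-\theta)\le\mathbb EL(\epsilon-\eta).$$

These are the two inequalities of Condition 2.

Now let $s\to0$. Then $f_\theta,m_f\to b_\epsilon$ and $h_\eta,m_h\to b_0$, uniformly in $\theta$, $\eta$ and $n$. Both $D$ and $R$ are continuous functions of the success probabilities on $[0,1]$. Using (13) for the second limit, we obtain, again uniformly,

$$D(g\|h_\eta)-D(g\|f_\theta)\to G(\epsilon),\qquad D(m_f\|m_h)-\mathbb ER(g\|f_\theta\|h_\eta)\to G(\epsilon).$$

By (10), both quantities exceed $K\epsilon$ once $s$ is small. The second contradicts Eq. (45) of JSH19, which is (2). The first holds for all $\theta$ and $\eta$. It therefore contradicts their Theorem 3 both as printed in Eq. (42), where the two minimisers are interchanged, and as derived in Eq. (119). $\square$
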